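# Ties between Misspecified Bayesian Networks and Neutral Moves in the Inclusion Neighbourhood

Claude

*Autonomous unpublished manuscript*

**Abstract**

A move between inclusion neighbours is labelled by a conditional independence statement, and it leaves the large-sample fit unchanged exactly when that statement is true. This paper asks whether such neutral moves account for all ties between Bayesian networks. Given a generating graph, possibly with hidden nodes, two networks are called tied if they have the same divergence from every distribution which is Markov with respect to that graph. Neither network need be correct.

Ties are characterized for all acyclic directed and all undirected generating graphs. They can be recognized in polynomial time, and tied networks always give the same fitted distribution. For undirected generating graphs, every tie is realized by a sequence of neutral moves. For directed ones, the same is true if there are at most five observed nodes, or if one of the networks has at most three parents per node, and in several other cases. Both numbers are best possible. There is a network over six nodes which is tied with a non-equivalent network but with none of its inclusion neighbours.

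*Key words:* learning Bayesian networks, inclusion neighbourhood, misspecification, standard imset.

## 1 Motivation

### 1.1 Moves Which Do Not Change the Fit

Local search for a Bayesian network often proceeds by moves between inclusion neighbours. Studený [13] showed that each such move is identified by a pair $([a,b],C)$, which is the same in both directions, and he read the available pairs from the essential graph. The pair stands for the statement that $a$ and $b$ are independent given $C$. In the large-sample limit, the move changes the log-likelihood per observation by the corresponding conditional mutual information.

Thus, a move whose statement is true is *neutral*: it changes the network but not its fit. This suggests a converse question.

> If two networks fit equally well, can one pass from one to the other by neutral moves?

In other words, are the plateaus of the likelihood connected in the inclusion neighbourhood? The plateau of correct networks certainly is, because each of them can be completed by neutral additions of arrows. The question concerns the wrong networks. These are the ones a search meets on its way, and the only ones available if the bound on the number of parents is too low.

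Two networks can also fit one particular distribution equally well by a numerical accident. To exclude this, we fix the graph which generates the data and require equal fit for all values of its parameters.

### 1.2 Earlier Work

If the generating graph is complete, then a tie is the same thing as Markov equivalence. This case was settled graphically by Verma and Pearl [17], transformationally by Chickering [2] and arithmetically by Studený [14]. Chickering's proof of Meek's conjecture [3] describes the plateau of correct networks for a directed generating graph without hidden nodes. These results do not cover the other plateaus.

Several papers deal with related questions.

- Spiegler [11,12] studied the distribution obtained by factorizing the true one according to a wrong network, and asked which of its features are correct.
- Tikka and Karvanen [16] used a known graph to sum variables out of products of conditional probabilities. Their products have to respect a topological ordering of that graph, whereas the networks considered here are arbitrary.
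- Andrews et al. [1] and Hu and Evans [4] represented the model of a mixed graph by an imset. Their aim was to describe that model, not to compare two other models under it.
- Markham et al. [7] gave a transformational characterization of another coarsening of Markov equivalence, which involves no generating graph.

The question above does not seem to have been considered before.

### 1.3 The Answer

First, the ties themselves are determined. For a directed generating graph, they are characterized by a formal sum of Markov boundaries (Theorem 3.1). For an undirected one, they are characterized by counting parentless nodes in connected sets (Theorem 3.2).

For undirected generating graphs, the answer to the question is always positive. For directed ones, it is positive under any of four conditions (Theorem 4.1), but negative in general (Theorem 4.2). The counterexample has the least possible number of observed nodes and the least possible number of parents per node. It is built from the graph behind the Verma constraint [17].

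Section 2 fixes the terminology. Section 3 deals with ties and Section 4 with the connectivity of plateaus in the directed case. The longer proofs are postponed to the Appendix. They borrow the strategy of eliminating one sink at a time from [3] and the reversal of an arrow after equalizing parent sets from [10]. The new task is to show that the arrows needed for a reversal can be added neutrally.

## 2 Basic Concepts

### 2.1 Networks and Inclusion Moves

A *network* is an acyclic directed graph over a finite set $N$. We write $Si$ for $S\cup\{i\}$. The set of parents of $i$ in a network $K$ is $pa_K(i)$, and $fa_K(i)=pa_K(i)\cup\{i\}$. A *sink* is a node without children.

An arrow $a\to b$ is *covered* if $pa_K(b)=fa_K(a)$. Two networks are Markov equivalent iff they are joined by a sequence of reversals of covered arrows [2].

Two equivalence classes are inclusion neighbours iff they have members $K$ and $L$ such that $L$ arises from $K$ by removing one arrow $a\to b$ [13, Lemma 2.1]. The *label* of this move, in either direction, is $([a,b],C)$ with $C=pa_L(b)$.

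Let $\delta_S$ denote the indicator of the single set $S$, viewed as a function on the power set. For a network $K$ and disjoint sets $A,B,C$, put

$$u_K=\delta_N-\delta_\emptyset+\sum_{i\in N}\big(\delta_{pa_K(i)}-\delta_{fa_K(i)}\big),\qquad u_{\langle A,B|C\rangle}=\delta_{A\cup B\cup C}+\delta_C-\delta_{A\cup C}-\delta_{B\cup C}.$$

The first function is the *standard imset* of $K$. The second is called *elementary* if $A$ and $B$ are singletons. For the move above, $u_L-u_K=u_{\langle a,b|C\rangle}$ [13, Lemma A.1].

### 2.2 The Generating Graph

Throughout, $G$ is an acyclic directed graph or an undirected graph over a finite set $V\supseteq N$. The nodes of $V\setminus N$ are hidden. Each node carries a variable with a fixed finite number of values, at least two. The set of strictly positive distributions which are Markov with respect to $G$ is denoted by $\mathcal M(G)$.

The symbol $A\perp B\mid C$ always means separation in $G$. If it holds, the statement and the imset $u_{\langle A,B|C\rangle}$ are called *valid*.

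For directed $G$, let $An(S)$ be the set consisting of $S$ and its ancestors **in $G$**. Then $A\perp B\mid C$ means that $C$ separates $A$ from $B$ in the moral graph on $An(A\cup B\cup C)$, which is equivalent to d-separation [6]. Two standard facts will be used.

- Separation of either kind satisfies symmetry, decomposition, weak union, contraction and intersection [9].
- If $G$ is directed and a statement is not valid, then it fails for some strictly positive binary distribution which is Markov with respect to $G$ [8].

### 2.3 Ties and Neutral Moves

For $P\in\mathcal M(G)$ and a network $K$, put

$$P_K(x)=\prod_{i\in N}P(x_i\mid x_{pa_K(i)}),\qquad h_K(P)=-\mathsf E_P\log P_K=\sum_{i\in N}H_P(i\mid pa_K(i)),$$

where $H_P$ is the entropy. The distribution $P_K$ is the large-sample limit of the maximum likelihood estimate in the model of $K$. The Kullback–Leibler divergence of the observed marginal from this model is $h_K(P)-H_P(N)$.

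**Definition 2.1** Networks $K$ and $L$ are *tied* if $h_K(P)=h_L(P)$ for every $P\in\mathcal M(G)$. A class of this equivalence relation is a *plateau*.

A move with label $([a,b],C)$ is *neutral* if $a\perp b\mid C$. Two networks are *linked* if they are joined by a sequence of networks in which each step is a covered reversal or a neutral addition or removal of an arrow.

Hence, two networks are linked iff their equivalence classes are joined by a walk of neutral inclusion moves. None of these steps changes $P_K$, so linked networks are tied.

**Remark 2.1** The function $h_K-h_L$ is real analytic in the conditional probabilities, or clique potentials, which parametrize $\mathcal M(G)$. It therefore vanishes either everywhere or on a null set. For almost every choice of parameters, the plateaus are exactly the level sets of $K\mapsto h_K(P)$.

### 2.4 Boundaries

The (Markov) *boundary* of a node $s$ in a set $X\subseteq V\setminus\{s\}$ is

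$$bd_s(X)=\{x\in X\,;\ s\perp x\mid X\setminus\{x\}\text{ is not valid}\}.$$

It is the least set $Z\subseteq X$ with $s\perp X\setminus Z\mid Z$ [9]. We call $X$ *reduced for $s$* if $bd_s(X)=X$. By contraction, every boundary of $s$ is reduced for $s$. A network is *reduced* if each parent set is reduced for its node.

Suppose $s\perp W\mid Z$. By decomposition and weak union, $u_{\langle s,W|Z\rangle}$ is a sum of valid elementary imsets. For the same reason, the parent set of $s$ can be changed from $Z$ to $Z\cup W$, or back, by neutral moves, provided that the larger graph is acyclic. In particular, every network is linked to a reduced subgraph of itself.

## 3 Characterization of Ties

### 3.1 Directed Generating Graphs

Let $G$ be directed and fix a total ordering $<$ of $V$ consistent with its arrows. Write $S_{<s}=\{x\in S\,;\,x<s\}$. We form integer combinations of formal symbols $[s|Z]$. For a set $S\subseteq N$ and a network $K$, put

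$$\sigma(S)=\sum_{s\in S}\,[\,s\,|\,bd_s(S_{<s})\,],\qquad \sigma_K=\sum_{i\in N}\big(\sigma(fa_K(i))-\sigma(pa_K(i))\big).$$

We call $\sigma_K$ the *signature* of $K$. It can be computed with $O(|N|^3)$ separation tests in $G$.

**Theorem 3.1** *Let $G$ be an acyclic directed graph. For networks $K$ and $L$, the following conditions are equivalent.*

(i) *$K$ and $L$ are tied.*

(ii) *$\sigma_K=\sigma_L$.*

(iii) *$u_L-u_K$ is an integer combination of valid elementary imsets.*

(iv) *$P_K=P_L$ for every $P\in\mathcal M(G)$.*

See Section A.1 for the proof. In particular, ties do not depend on the numbers of values of the variables.

**Example 3.1** Let $G$ be $1\to2\to3\to4$. In both $K$ and $L$, let the nodes $1$ and $4$ have no parents, and let

$$pa_K(2)=\{1,4\},\quad pa_K(3)=\{2,4\},\qquad pa_L(2)=\{1,3\},\quad pa_L(3)=\{1,4\}.$$

The networks are not equivalent, and both wrongly declare $1$ and $4$ independent. They have the same signature

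$$[1|\emptyset]+[2|1]+[3|2]+[4|3]+[4|\emptyset]-[4|1].$$

They are also linked. Add $1\to3$ to $K$, reverse the arrow $2\to3$, which is now covered, and remove $4\to2$. The labels are $([1,3],\{2,4\})$ and $([2,4],\{1,3\})$, so both moves are neutral.

### 3.2 Undirected Generating Graphs

For $B\subseteq V$, let

$$src_K(B)=|\{i\in B\cap N\,;\ pa_K(i)\cap B=\emptyset\}|.$$

These counts appear in the cluster inequalities of Jaakkola et al. [5]. The role of connected sets below parallels their role in the information-theoretic description of Markov random fields by Yeung, Lee and Ye [19].

**Theorem 3.2** *Let $G$ be an undirected graph. For networks $K$ and $L$, the following conditions are equivalent.*

(i) *$K$ and $L$ are tied.*

(ii) *$src_K(B)=src_L(B)$ for every set $B$ which induces a connected subgraph of $G$.*

(iii) *$K$ and $L$ are linked.*

(iv) *$P_K=P_L$ for every $P\in\mathcal M(G)$.*

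*One can decide these conditions in polynomial time and, if they hold, construct a linking sequence of length $O(|N|^3)$.*

The proof is in Section A.2.

In Vuong's theory [18], the log-likelihood ratio of two wrong models fluctuates on the scale of the square root of the sample size if they have equal divergence but different fitted distributions. The two theorems show that, for Bayesian networks, this happens only by numerical accident.

**Corollary 3.1** Let $G$ be directed or undirected. For almost every choice of the parameters of $P\in\mathcal M(G)$ and all networks $K,L$, the difference of the maximized log-likelihoods on an independent sample from $P$ is bounded in probability if $K$ and $L$ are tied, and grows linearly otherwise.

**Proof:** Let $\hat P$ be the empirical distribution of a sample of size $M$. The difference is $M\,(h_L(\hat P)-h_K(\hat P))$. If the networks are not tied, use Remark 2.1 and the law of large numbers.

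If they are tied, condition (iii) of the relevant theorem makes $u_L-u_K$ an integer combination of valid elementary imsets. The difference is then a fixed linear combination of likelihood ratio statistics for true conditional independence statements. Each of these converges in law to a $\chi^2$ variable. $\square$

## 4 Connectivity of Plateaus

In this section $G$ is directed. Theorem 3.1(iii) expresses a tie as a signed sum of neutral labels. The problem is whether some such sum can be carried out as a walk through networks.

### 4.1 Connected Plateaus

A *block* of $G$ is a subgraph induced by a biconnected component of its underlying graph, bridges included. A directed graph is *transitive* if $i\to j\to k$ implies $i\to k$. An *immorality* is an induced subgraph $i\to j\leftarrow k$.

**Theorem 4.1** *Let $G$ be an acyclic directed graph. All networks in a plateau are linked if at least one of the following conditions holds.*

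(a) *The plateau contains a network in which every node has at most three parents.*

(b) *The plateau contains a network whose union with $G$ has no directed cycle, cycles of length two included.*

(c) *Every block of $G$ is transitive or has no immorality.*

(d) *$|N|\le5$.*

Sections A.3 and A.4 contain the proof.

**Remark 4.1** Conditions (a) and (b) restrict only one member of the plateau. Conditions (a), (b) and (d) allow an arbitrary generating graph with any number of hidden nodes. Condition (c) covers all plateaus of polytrees, of decomposable models and of two-layer networks, again with any nodes hidden.

### 4.2 A Tie without a Neutral Move

**Theorem 4.2** *There are an acyclic directed graph $G$ over $V=N$ with $|N|=6$ and non-equivalent tied networks $K$ and $L$, with at most four parents per node, such that no inclusion move from the class of $L$ is neutral.*

**Proof:** Let $N=\{a,b,c,d,p,q\}$ and let $G$ consist of the two paths

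$$a\to b\to c\to d,\qquad b\leftarrow p\to q\to d.$$

Define $L$ by the following parent sets.

| node | $c$ | $p$ | $d$ | $a$ | $b$ | $q$ |
|---|---|---|---|---|---|---|
| parents | $\emptyset$ | $\emptyset$ | $c,p$ | $d$ | $a,p$ | $a,b,c,d$ |

Let $K$ be obtained from $L$ by interchanging $p$ and $q$. The two networks have different underlying graphs, so they are not equivalent.

For both $r=p$ and $r=q$, the statements

$$a\perp r\mid\emptyset,\qquad c\perp\{a,r\}\mid b,\qquad d\perp\{a,b\}\mid\{c,r\}$$

are valid. Writing nodes for their values, the chain rule gives

$$P(r)\,P(b|a,r)\,P(d|c,r)=F\cdot P(r|a,b,c,d),\qquad\text{where } F=\frac{P(a,b,c,d)}{P(a)\,P(c|b)}.$$

Consequently, both $P_K$ and $P_L$ equal

$$P(c)\,P(a|d)\cdot F\cdot P(p|a,b,c,d)\,P(q|a,b,c,d),$$

and the networks are tied.

No arrow of $L$ is covered, so $L$ is the only member of its class. It has exactly one label for each of the fifteen pairs of nodes. Six pairs are adjacent in $G$, and their moves are not neutral. For each of the other nine labels $([x,y],C)$, the table gives a path in $G$ which d-connects $x$ and $y$ given $C$.

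| move | pair | $C$ | path |
|---|---|---|---|
| addition | $c,p$ | $\emptyset$ | $p\to b\to c$ |
| addition | $a,c$ | $d$ | $a\to b\to c$ |
| addition | $a,p$ | $d$ | $a\to b\leftarrow p$ |
| addition | $b,d$ | $a,p$ | $b\to c\to d$ |
| removal | $d,p$ | $c$ | $p\to q\to d$ |
| removal | $a,d$ | $\emptyset$ | $a\to b\to c\to d$ |
| removal | $a,q$ | $b,c,d$ | $a\to b\leftarrow p\to q$ |
| removal | $b,q$ | $a,c,d$ | $b\leftarrow p\to q$ |
| removal | $c,q$ | $a,b,d$ | $c\to d\leftarrow q$ |

Thus, no move is neutral. $\square$

Therefore, neither the number three in Theorem 4.1(a) nor the number five in Theorem 4.1(d) can be increased. Since the underlying graph of $G$ has only one cycle, the result for polytrees already fails after the addition of one edge.

**Remark 4.2** The function $F=P(b|a)\,P(d|a,b,c)$ is the factor which gives rise to the Verma constraint [17,15]. It can be split by means of either $p$ or $q$. The natural way to pass from one splitting to the other is through $F$ itself. This requires an arrow $a\to d$, which the arrow $d\to a$ forbids.

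**Corollary 4.1** For $|N|=6k$, a plateau can contain $2^k$ networks no two of which are linked.

**Proof:** Let the generating graph consist of $k$ disjoint copies of $G$, and choose $K$ or $L$ on each copy. All these networks are tied. Restriction to one copy maps a covered reversal to a covered reversal or to no change. Likewise, it maps a neutral move to a neutral move or to no change. By Theorem 4.2, two of these networks can be linked only if they make the same choice on every copy. $\square$

## 5 Conclusions

A generating graph induces a coarsening of Markov equivalence: two networks are tied if their large-sample fit cannot tell them apart. This relation has been characterized for every acyclic directed and every undirected generating graph over discrete variables, and it is decidable in polynomial time.

The labels of inclusion moves always explain a tie arithmetically. In the undirected case, and in the cases of Theorem 4.1, they also explain it by an actual walk. There, a search which accepts neutral moves can reach every network of the same fit, and in particular the most parsimonious one. Theorem 4.2 shows that this cannot be guaranteed in general.

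The numerical bounds in Theorem 4.1 are exact, but condition (c) is only claimed to be sufficient. A description of all directed generating graphs whose plateaus are connected is left open.

## A Appendix

### A.1 Signatures

**Lemma A.1** Let $G$ be directed. Consider the pairs $(s,Z)$ such that $Z\subseteq V_{<s}$ is reduced for $s$. The corresponding functions $P\mapsto H_P(s|Z)$ are linearly independent on $\mathcal M(G)$.

**Proof:** Suppose that $\sum\lambda_{s,Z}H_P(s|Z)=0$ on $\mathcal M(G)$. By continuity, the identity also holds for the binary model, so assume that all variables take the values $0$ and $1$. Suppose that $s$ is the last node with a non-zero coefficient. For its sets $Z$ and their configurations $z$, put $\pi_{Z,z}=P(x_s=1\mid x_Z=z)$. These are rational functions of the parameters.

We claim that $\pi_{Z,z}$ and $\pi_{Z',z'}$ are different functions if $Z\ne Z'$. Suppose that they coincide and, without loss of generality, take $i\in Z\setminus Z'$. Interchanging the two values of a variable maps the model onto itself. Doing this for $i$ shows that the function $\pi_{Z,z}$ does not change if $z_i$ is flipped. Doing it for the other nodes of $Z$ extends this to every configuration of $Z$. Hence, $s$ and $i$ are independent given $Z\setminus\{i\}$ throughout the model. This is impossible, since $Z$ is reduced.

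We may thus fix $P$ for which $\pi_{Z,z}\neq\pi_{Z',z'}$ whenever $Z\ne Z'$. Multiply all probabilities $P(x_s=1\mid x_{pa_G(s)})$ by $t\in(0,1)$. This does not change the distribution of $V_{<s}$, and it multiplies each $\pi_{Z,z}$ by $t$. With $\eta$ denoting the binary entropy function, it follows that

$$\sum_{Z,z}\lambda_{s,Z}\,P(z)\,\eta(t\pi_{Z,z})$$

is constant in $t$. Differentiating twice and multiplying by $-t$ gives

$$\sum_{Z,z}\lambda_{s,Z}\,\frac{P(z)\,\pi_{Z,z}}{1-t\pi_{Z,z}}=0.$$

This is an identity of rational functions of $t$. The terms with a pole at $1/\pi_{Z,z}$ all belong to the same set $Z$, so they cannot cancel unless $\lambda_{s,Z}=0$. This contradicts the choice of $s$. $\square$

We can now prove **Theorem 3.1**.

**Proof:** (i)⇒(ii). By the chain rule, $H_P(S)=\sum_{s\in S}H_P(s\mid bd_s(S_{<s}))$ on $\mathcal M(G)$. Thus, $h_K(P)$ results from $\sigma_K$ by substituting $H_P(s|Z)$ for $[s|Z]$. Apply Lemma A.1.

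(ii)⇒(iii). Compute modulo integer combinations of valid elementary imsets. If $Z=bd_s(X)$, then $\delta_{Xs}-\delta_X\equiv\delta_{Zs}-\delta_Z$ by Section 2.4. Hence, substituting $\delta_{Zs}-\delta_Z$ for $[s|Z]$ turns $\sigma(S)$ into an imset congruent to $\delta_S-\delta_\emptyset$. It therefore turns $\sigma_K-\sigma_L=0$ into one congruent to $u_L-u_K$.

(iii)⇒(iv). For a fixed configuration $x$, the linear map $u\mapsto\sum_Su(S)\log P(x_S)$ vanishes on valid imsets. Its value at $u_L-u_K$ is $\log P_K(x)-\log P_L(x)$.

(iv)⇒(i) follows from the definition of $h_K$. $\square$

### A.2 The Undirected Case

Both connectivity proofs use the following induction on $|N|$. Suppose that $v$ is a sink with the same parents in $K$ and $L$. Deleting $v$ from both networks, while keeping it in $G$, preserves a tie and preserves equality of the counts $src$. A sequence which links the smaller networks also links $K$ and $L$ when $v$ is put back. Hence, it suffices to produce such a common sink.

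Here is the proof of **Theorem 3.2**.

**Proof:** The implications (iii)⇒(iv)⇒(i) were noted in Section 2.3.

(i)⇒(ii). Given a connected set $B$, let all variables in $B$ equal one fair bit and let the others be constant. This distribution is a limit of members of $\mathcal M(G)$. Indeed, one can penalize every forbidden value, and every edge within $B$ whose ends disagree, by a factor tending to zero. In the limit, $h_K=src_K(B)\cdot\log2$.

(ii)⇒(iii). Linked networks have the same counts by the implications already proved. We may therefore assume that $K$ and $L$ are reduced. Let $v$ be a sink of $K$ and put $Y=pa_K(v)$, $X=pa_L(v)$. If $B\subseteq V\setminus\{v\}$ is connected and contains a neighbour of $v$ in $G$, then comparing $src(Bv)-src(B)$ for the two networks gives

$$\mathbf 1[Y\cap B=\emptyset]+|\{c\in B\cap N\,;\ v\in pa_L(c),\ pa_L(c)\cap B=\emptyset\}|=\mathbf 1[X\cap B=\emptyset].\tag{A.1}$$

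Suppose that $v$ has children in $L$. Let $c$ be the first of them in an ordering consistent with $L$, and let $B$ be the component of $c$ after the deletion of $pa_L(c)$ from $G$. As $L$ is reduced, every node of $pa_L(c)$ has a neighbour in $B$. The node $c$ is counted in (A.1). Hence, $X\cap B=\emptyset$, $Y\cap B\neq\emptyset$, and no other child is counted.

Suppose that there is $x\in pa_L(c)\setminus Xv$, and apply (A.1) to $Bx$. The right-hand side is still one. On the left-hand side, $c$ is no longer counted, and $x$ is not a child of $v$ by the choice of $c$. Thus, the left-hand side is zero, a contradiction.

It follows that $pa_L(c)\subseteq Xv$. Moreover, $X\cap B=\emptyset$ gives $c\perp X\setminus pa_L(c)\mid pa_L(c)$. Add the missing arrows from $X$ to $c$, reverse the covered arrow $v\to c$, and reduce the network. This lowers the number of children of $v$. Repeat the step until $v$ is a sink.

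Now (A.1) says that $B$ meets $X$ iff it meets $Y$. Given $x\in X$, there is a path in $G$ from $v$ to $x$ whose set $B$ of inner nodes avoids $X$, because $X$ is reduced. Then $B$ avoids $Y$ while $Bx$ meets $Y$, so $x\in Y$. By symmetry $X=Y$, and the induction applies.

The construction makes at most $|N|^2$ reversals, each preceded by at most $|N|$ additions. The number of removals is therefore $O(|N|^3)$ as well. To decide whether two networks are tied, run the construction and check the required inclusion and separation at each step, as well as each equality $X=Y$. All checks succeed for tied networks, and if they all succeed then the networks are linked. $\square$

### A.3 Rigid Pairs and Cells

From now on, $G$ is directed. We need a substitute for connected sets.

A pair $(T,B)$ of disjoint subsets of $V$ is *rigid* if there is no valid statement $x\perp y\mid C$ with

$$x,y\in T\cup B,\qquad T\setminus\{x,y\}\subseteq C,\qquad C\cap B=\emptyset.$$

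Its *test function* is $m(S)=\mathbf 1[\,T\subseteq S\subseteq V\setminus B\,]$.

For every valid statement $x\perp y\mid C$, one has

$$m(Cxy)+m(C)-m(Cx)-m(Cy)=0.$$

Indeed, if $x$ or $y$ is outside $T\cup B$, then the terms cancel in pairs. Otherwise, all four vanish by rigidity. Thus, **test functions annihilate valid elementary imsets** and their sums.

Rigid pairs are supplied by a version of the c-components of Tian and Pearl [15]. Given $S\subseteq V$, call the nodes of $An(S)\setminus S$ *latent for $S$*. Consider the graph on $An(S)$ formed by those arrows of $G$ whose tail is latent. Its connected components, with directions ignored, are the *cells* of $S$. For a cell $I$, put

$$B_I=I\setminus S,\qquad T_I=S\cap(I\cup pa_G(I)).$$

We call $T_I$ the *trace* of $I$. Let $B_I^+$ be the set of nodes reachable from $B_I$ by directed paths, possibly trivial, which avoid $T_I$.

Three observations follow from the definition.

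1. Latent parents of nodes of $I$ lie in $I$, and so do those children of nodes of $B_I$ which are in $An(S)$. In particular, $I\cup pa_G(I)=T_I\cup B_I$ and $I\subseteq An(I\cap S)$.
2. In the moral graph on $An(S)$, all neighbours of nodes of $B_I$ lie in $T_I\cup B_I$. Indeed, if $j\in An(S)$ and $fa_G(j)$ meets $B_I$, then $j\in I$.
3. Any two nodes of $T_I\cup B_I$ are joined by a *cell path*. This is a path in $G$ whose arrows have their heads in $I$ and on which every inner node belonging to $S$ is a collider. To obtain it, use arrows with latent tails within $I$, and attach each end lying outside $I$ by an arrow into $I$.

**Lemma A.2** Let $I$ be a cell of $S$.

(a) The pairs $(T_I,B_I)$ and $(T_I,B_I^+)$ are rigid.

(b) For distinct $x,y\in S$, the statement $x\perp y\mid S\setminus\{x,y\}$ fails iff $x$ and $y$ lie in the trace of a common cell of $S$.

(c) If $T_I\subseteq S'\subseteq V\setminus B_I^+$, then $I$ is a cell of $S'$ with the same sets $T_I$ and $B_I$.

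**Proof:** (a) It suffices to treat $(T_I,B_I^+)$. Let $x,y,C$ be as in the definition of rigidity. Then $An(Cxy)$ contains $An(T_I)$, and hence $I$. By bypassing the inner nodes of a cell path which belong to $S$, we join any two nodes of $T_I\cup B_I$ in the moral graph on $An(Cxy)$ by a path with inner nodes in $B_I$. If $x$ or $y$ lies in $B_I^+\setminus B_I$, attach it to $B_I$ by a directed path within $B_I^+$. The result is a walk from $x$ to $y$ which avoids $C$.

(b) If $x,y$ lie in a common trace, the statement fails by (a). Conversely, take a path between them in the moral graph on $An(S)$ whose inner nodes are latent. If it has an inner node, apply observation 2. Otherwise, $x,y\in fa_G(j)$ for some $j\in An(S)$, and they lie in the trace of the cell of $j$.

(c) Let $j\in B_I^+\cap An(S')$. A directed path from $j$ to $S'$ must meet $T_I$, since $S'$ avoids $B_I^+$. Thus $j\in An(S)$. Applying observation 1 along a directed path from $B_I$ to $j$ which avoids $T_I$ gives $j\in B_I$. Hence, every child in $An(S')$ of a node of $B_I$ lies in $T_I\cup B_I\subseteq An(S)$, and therefore in $I$.

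Moreover, $I\subseteq An(S')$, and the same nodes of $I\cup pa_G(I)$ are latent for $S'$ as for $S$. The arrows with latent tails which touch $I$ are therefore the same for both sets. $\square$

### A.4 Producing a Common Sink

Let $K$ be a reduced network, $v$ a sink of $K$, and $L$ a network tied with $K$. In this section, $pa$ and $fa$ without a subscript refer to $L$. A *child* means a child of $v$ in $L$. Descendants are taken in $G$.

Let $m$ be the test function of a rigid pair $(T,B)$ with $v\in T$. By Theorem 3.1(iii), it annihilates $u_L-u_K$. Since it vanishes on sets which do not contain $v$, we get

$$m(Yv)=m(fa(v))+\sum_{c\in D}\big(m(fa(c))-m(pa(c))\big),\tag{A.2}$$

where $Y=pa_K(v)$ and $D$ is the set of all children.

Call a child $c$ *backward* if $c\in An(pa(c))$, and *forward* otherwise.

**Lemma A.3** Among the networks linked to $L$ in which $v$ has the fewest children, there is a reduced one in which all children are forward.

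**Proof:** Reduction creates no children. Among the reduced networks linked to $L$, minimize first the number of children and then the number of backward children. Suppose that the second minimum is positive. Choose a minimizing network, again denoted by $L$, and a backward child $c$ so that $c$ has as few ancestors in the network as possible.

Put $Z=pa(c)$. Then $c$ is latent for $Z$; let $I$ be its cell. Since $Z$ is reduced, every node of $Z$ is joined to $c$ in the moral graph on $An(Z)$ by a path with latent inner nodes. By observation 2, $T_I=Z$.

Apply (A.2) to $(Z,B_I^+)$. The term of $c$ is $-1$, so some other term on the right-hand side is positive. This gives a node $i$, equal to $v$ or to another child, such that

$$i\in Z\subseteq fa(i),\qquad fa(i)\cap B_I^+=\emptyset.$$

By Lemma A.2(c), $I$ is a cell of $fa(i)$ with trace $Z$. Observation 2 then yields $c\perp fa(i)\setminus Z\mid Z$. Add the arrows from $fa(i)\setminus Z$ to $c$. They create no cycle, since their tails are parents of $i$ and $i\to c$ in $L$. Reverse the covered arrow $i\to c$ and reduce the parent sets of $i$ and $c$.

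If $i=v$, the number of children has dropped, which is impossible. Thus, $i$ is a child. No new child has appeared, so the set of children is unchanged by minimality.

If $i$ was forward, it remains forward. Its only possible new parent is $c$. If $i\in An(c)$, then $c\notin An(i)$, so $c\in An(Z)$ gives $c\in An(pa(i))$ for the old parent set. This would mean that $i$ was backward.

By minimality, $c$ must therefore still be backward. However, its proper ancestors in the new network are among the former proper ancestors of $i$, so their number has dropped. This contradicts the choice of $c$. $\square$

For the rest of the section, replace $L$ by a network given by Lemma A.3. Call a pair $(Y,D)$ *balanced* if

- $Y\subseteq N\setminus\{v\}$ is reduced for $v$,
- $D$ is a set of children which contains every child that is an ancestor in $L$ of a member of $D$,
- (A.2) holds for all rigid pairs $(T,B)$ with $v\in T$.

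The pair formed by $pa_K(v)$ and the set of all children is balanced. A node $c\in D$ is *terminal* if it is not an ancestor in $L$ of another member of $D$. A terminal node is *obstructed* if $c\in An(Y\setminus\{c\})$.

**Lemma A.4** Let $(Y,D)$ be balanced and put $S=Yv$.

(a) If $D=\emptyset$, then $Y=pa(v)$.

(b) If $c$ is terminal, then $c\in Y$ and the cell of $S$ containing $c$ has trace $fa(c)$. Every trace of a cell of $S$ which contains both $v$ and $c$ is a subset of $fa(c)$.

(c) If $c$ is terminal and not obstructed, then $(bd_v(Y\setminus\{c\}),\,D\setminus\{c\})$ is balanced and $D\ne\{c\}$.

**Proof:** (a) Let $y\in Y$. By Lemma A.2(b), $v$ and $y$ lie in the trace of a cell $I$ of $S$. Applying (A.2) to $(T_I,B_I)$ gives $m(fa(v))=1$, so $y\in pa(v)$. The converse inclusion is symmetric, because $pa(v)$ is reduced.

(b) As $c$ is forward, no arrow of $G$ leads from $c$ into $An(fa(c))$. Hence, among the cells of $fa(c)$, only its own cell $I$ has $c$ in its trace. Since $pa(c)$ is reduced, Lemma A.2(b) gives $T_I=fa(c)$.

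The only set on the right-hand side of (A.2) which contains $c$ is $fa(c)$. Therefore,

$$m(S)=m(fa(c))\qquad\text{whenever } v,c\in T.$$

For the pair $(T_I,B_I^+)$, this gives $fa(c)\subseteq S\subseteq V\setminus B_I^+$. By Lemma A.2(c), $I$ is a cell of $S$ with the same trace. For a cell $J$ of $S$ with $v,c\in T_J$, the same equality applied to $(T_J,B_J)$ gives $T_J\subseteq fa(c)$.

(c) Since $c$ is forward and $v\in pa(c)$, we have $c\notin An(v)$. Thus $c\notin An(S\setminus\{c\})$, and $c$ lies in no trace of a cell of $S$ other than $fa(c)$. By Lemma A.2(b), $bd_c(S\setminus\{c\})=pa(c)$, so

$$c\perp S\setminus fa(c)\mid pa(c).\tag{A.3}$$

Put $Y'=bd_v(Y\setminus\{c\})$. For every test function with $v\in T$, (A.3) and the definition of $Y'$ give

$$m(S)-m(fa(c))+m(pa(c))=m(S\setminus\{c\})=m(Y'v).$$

Hence, $(Y',D\setminus\{c\})$ is balanced.

Suppose that $D=\{c\}$. Then $Y'=pa(v)$ by (a). The set $U=pa(v)\cup(pa(c)\setminus\{v\})$ is thus contained in $Y\setminus\{c\}$. Enlarge the parent set of $v$ to $U$ and that of $c$ to $Uv$. These additions are neutral by the definition of $Y'$ and by (A.3). They create no cycle, since no other child is an ancestor of $c$ in $L$. The arrow $v\to c$ is now covered. Its reversal lowers the number of children, contrary to the choice of $L$. $\square$

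It remains to see what an obstruction requires.

**Lemma A.5** Let $(Y,D)$ be balanced and let $c$ be an obstructed terminal node. Then

(a) $c$ has at least two proper descendants in $Y$;

(b) $v$ has a proper descendant in $Y$;

(c) some block of $G$ is not transitive and has an immorality;

(d) if $|Y|\le3$, then $D$ has another terminal node, which is not obstructed.

**Proof:** Put $S=Yv$. Take a non-trivial directed path in $G$ from $c$ to a node $y\in S$ with no inner node in $S$. Since $c$ is forward, $y\notin fa(c)$; in particular, $y\in Y$. Lemma A.4(b) implies that

$$\text{no trace of a cell of } S \text{ contains all of } v,c,y.\tag{A.4}$$

Let $I$ be the cell of $c$ and $J$ the cell of $y$. Then $v,c\in T_I$ and $c,y\in T_J$. As $Y$ is reduced, there is also a cell $I'$ with $v,y\in T_{I'}$. By (A.4), the three cells are distinct and $c\notin T_{I'}$.

(a) Since $y\in T_{I'}\setminus I'$, an arrow leads from $y$ into $I'$. By observation 1, $y$ has a proper descendant $z\in S$. As $c\notin An(v)$, we have $z\ne v$. Hence, $y$ and $z$ are the required nodes.

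(b) The node $v$ lies in the traces of both $I$ and $I'$, but belongs to at most one of these cells. An arrow leads from $v$ into the other one, and observation 1 applies again.

(c) Take a cell path from $v$ to $c$ in $I$, the directed path from $c$ to $y$, which is a cell path in $J$, and a cell path from $y$ to $v$ in $I'$. They form a cycle, since the three cells are disjoint. This cycle lies in one block.

The third path starts with an arrow $y\to j$, where $j\in I'$. If the block were transitive, then $c\to j$ and hence $c\in T_{I'}$, which is false.

Suppose that the block has no immorality. Then a collider on any path in it can be bypassed by an edge between its two neighbours. On each of the three paths, first bypass the inner nodes which belong to $S$, and then continue until no collider is left. We obtain collider-free paths with latent inner nodes. On such a path, the end which is earlier in $<$ lies in the trace of the cell of the later end. Hence, the trace of the cell of the last of $v,c,y$ contains all three. This contradicts (A.4).

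(d) Here $Y=\{c,y,z\}$. As $c$ is forward and $fa(c)\subseteq S$, we get $pa(c)=\{v\}$.

If $D\ne\{c\}$, choose $c'\in D\setminus\{c\}$ which is not an ancestor in $L$ of another member of $D\setminus\{c\}$. It is not an ancestor of $c$ in $L$ either, so it is terminal. By Lemma A.4(b), $c'\in\{y,z\}$. It has at most one proper descendant in $Y$, so it is not obstructed by (a).

It remains to exclude $D=\{c\}$. In that case, (A.2) reads

$$m(S)+m(\{v\})=m(fa(v))+m(\{v,c\}).\tag{A.5}$$

We apply it to three rigid pairs.

First, the pair $(T_{I'},B_{I'})$ gives $y\in pa(v)$.

Second, $v$ and $c$ are not separated by $\emptyset$, since $L$ is reduced. Hence, they are joined in $G$ by a collider-free path. Let $B$ be the set of its nodes other than $v$. The pair $(\{v\},B)$ is rigid, because every subpath is collider-free and has its inner nodes in $B$. As $c\in B$, (A.5) gives $fa(v)\cap B=\emptyset$.

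Every node of $B$ lies in $An(\{v,c\})$, and $c\in An(y)$. Thus, all nodes of $B$ are latent for the set $fa(v)$. Let $I''$ be the cell of $fa(v)$ which contains $c$. Its trace contains $v$. It also contains the first node of $fa(v)$ on a directed path from $c$ to $y$, and this node is not $v$.

For the third pair $(T_{I''},B_{I''})$, we therefore have $m(\{v\})=0$. We also have $m(S)=0$ because $c\in B_{I''}$, whereas $m(fa(v))=1$. This contradicts (A.5). $\square$

Finally, we prove **Theorem 4.1**.

**Proof:** In cases (a) and (b), let $K$ be the network from the hypothesis. In the other cases, let $K$ be any member of the plateau. Reducing $K$ preserves the hypotheses. Let $v$ be a sink of $K$. In case (b), take the last node of $N$ in an ordering of $V$ consistent with both $G$ and $K$.

Let $L$ be any member of the plateau, and replace it by a linked network as in Lemma A.3. Suppose that $v$ has a child. Start with the balanced pair formed by $pa_K(v)$ and the set of all children. By Lemma A.4(c), an unobstructed terminal node leads to a new balanced pair in which both sets are smaller and $D$ is still non-empty. We get a contradiction if such a node exists at every stage. It does, for the following reasons.

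- In case (a), $|Y|\le3$ at every stage, and Lemma A.5(d) applies.
- In case (b), $v$ has no proper descendant in $N$, and Lemma A.5(b) excludes obstructions.
- In case (c), Lemma A.5(c) excludes obstructions.
- In case (d), we may assume that (a) fails. Then $|N|=5$ and every network in the plateau has a node with four parents. In $L$, this node is a sink, so it is not $v$ and is a terminal child. It is forward and all other nodes of $N$ are its parents, so it is not obstructed. After its removal, $|Y|\le3$ and Lemma A.5(d) applies.

Hence, $v$ is a sink of $L$, and $pa_L(v)=pa_K(v)$ by Lemma A.4(a). After $v$ is deleted from both networks, the respective condition (a)–(d) still holds. The induction of Section A.2 shows that $L$ is linked to $K$. $\square$
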